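\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\name}{\textsc{Muvera}}
\newcommand{\EMS}{\textsc{Ems}}
\newcommand{\EMD}{\textsc{Emd}}
\newcommand{\nCH}{\textsc{NChamfer}}
\newcommand{\fdeq}{\mathbf{F}_{\mathrm{q}}}
\newcommand{\fded}{\mathbf{F}_{\mathrm{doc}}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\title{Every Constant-Factor Encoding of Earth Mover's Distance\\ Needs Dimension $\exp\big(2^{\log^{\Omega(1)} m}\big)$}
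\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two sets of $m$ token embeddings can be compared by matching the tokens of one to the tokens of the other. If tokens may be reused, the resulting score is the Chamfer similarity, and \name{} approximates it to error $\eps$ by a single inner product in dimension $m^{O(1/\eps^2)}$. If each token must be used exactly once, the score is the similarity form of the Earth Mover's Distance (EMD).

We prove that the second score has no comparable encoding at any nontrivial constant accuracy. For every fixed $\eps>0$, a single-vector encoding that merely ranks documents of similarity at least $1-\eps$ above documents of similarity at most $\eps$ needs dimension $\exp(2^{(\log m)^{\Omega(\eps^4)}})$. The encoding may be asymmetric, data-dependent, and of unlimited precision. Quasi-polynomial dimension remains impossible for approximation factors as large as $(\log\log m)^{\Omega(1)}$. It follows that every constant-factor approximation of EMD over $\{0,1\}^d$ needs $2^{d^{\Omega(1)}}$ bits of communication, with any number of rounds. The best published bound we know for this problem is $\Omega(d)$. In particular, high-dimensional EMD has no constant-factor sketch of polylogarithmic size.
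\end{abstract}

\section{Introduction}

Many retrieval systems represent a text or an image by a set of vectors. Two scores for such sets are in common use. The \emph{Chamfer similarity}, used by ColBERT \cite{colbert}, sends every query token to its best document token. The \emph{Earth Mover's Distance}, known for text as the Word Mover's Distance \cite{wmd}, asks for the best one-to-one assignment. Chamfer is the relaxation of EMD in which the one-to-one constraint is dropped.

Dhulipala, Hadian, Jayaram, Lee and Mirrokni \cite{muvera} showed that the relaxed score reduces to single-vector search. Their algorithm \name{} maps queries and documents to \emph{Fixed Dimensional Encodings} (FDEs), whose inner product is within $\eps$ of the normalized Chamfer similarity. For sets of $m$ tokens and constant $\eps$, the dimension is polynomial in $m$. They note that the construction resembles the tree embeddings used for EMD. Those embeddings lose a factor that grows with $m$, and this loss is unavoidable for any embedding into $\ell_1$ \cite{KN}. An FDE, however, is not a metric embedding. It uses different maps on the two sides, and no triangle inequality constrains its scores. It is natural to ask whether this freedom also helps with EMD itself.

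The question contains an older one. A protocol that approximates EMD with $B$ bits of communication yields an encoding of dimension roughly $2^B$. Ruling out encodings of quasi-polynomial dimension therefore rules out all sketches and streaming algorithms of polylogarithmic size. In that space an $\tilde O(\log m)$-approximation is achievable \cite{CJLW}. For large constant factors, the best published lower bound we know is still $\Omega(\log m)$ bits \cite{AIK} (see the recent discussion in \cite{PSW}).

\paragraph{Contributions.}
We show that EMD has no small encoding, even when the accuracy requirement is as weak as possible. Our main result (Theorem \ref{thm:main}) gives a family of point sets on which telling similarity $1-\eps$ from similarity $\eps$ takes dimension
\[
D\ \ge\ \exp\Big(2^{(\log m)^{\Omega(\eps^4)}}\Big).
\]
For constant $\eps$ this is doubly exponential in a power of $\log m$, whereas the dimension for Chamfer is $2^{O(\log m)}$. The bound concerns rankings only, and it stays super-quasi-polynomial for $\eps$ as small as $\Theta((\log\log m)^{-1/5})$.

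In (§\ref{sec:consequences}) we derive three further results. First, every constant-factor approximation of EMD, in the Hamming or the Euclidean metric, needs $2^{(\log m)^{\Omega(1)}}$ bits of communication, whatever the number of rounds. Second, multi-vector models do not escape the bound: Chamfer similarity cannot reproduce EMD rankings with a constant margin, even after each set is re-encoded with quasi-polynomially many tokens. Third, the bound persists if each document token may be reused any constant number of times.

\subsection{Earth Mover's Similarity and the Encoding Problem}

For sets $Q,P\subset\R^d$ of unit vectors with $|Q|=|P|$, define the \emph{Earth Mover's Similarity}
\[
\EMS(Q,P)=\frac{1}{|Q|}\ \max_{\pi:Q\to P\text{ bijective}}\ \sum_{x\in Q}\langle x,\pi(x)\rangle .
\]
Maximizing over all maps $\pi$ instead gives the normalized Chamfer similarity $\nCH(Q,P)$. Given a ground metric, $\EMD(Q,P)$ is the least average distance between $x$ and $\pi(x)$ over bijections $\pi$.

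Call $(Q,P)$ \emph{$\eps$-close} if $\EMS(Q,P)\ge1-\eps$, and \emph{$\eps$-far} if $\EMS(Q,P)\le\eps$. An \emph{encoding} of a family $\cF$ of sets is a pair of arbitrary maps $\fdeq,\fded:\cF\to\R^D$. We say that it \emph{$\eps$-ranks} $\cF$ if, for all $Q,P,P'\in\cF$,
\[
(Q,P)\text{ is $\eps$-close and }(Q,P')\text{ is $\eps$-far}
\quad\Longrightarrow\quad
\langle\fdeq(Q),\fded(P)\rangle>\langle\fdeq(Q),\fded(P')\rangle .
\]
Any encoding whose additive error is below $1/2-\eps$ has this property. Throughout, $\log$ is the base-two logarithm and $[N]=\{1,\dots,N\}$.

\subsection{Our Approach: Hiding a Matching in One of Many Directions}

The query and the document are built from two tables of random signs. The tables agree everywhere except on the graph of a random low-degree polynomial over a field of size $q$. For each of $n$ special directions $J$, the polynomial hides one bit $z_J$, which is its top coefficient along every line in that direction. A random mask ensures that few values of the polynomial reveal few bits. This makes it hard for a low-rank matrix to decide whether $z=0$.

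We then make optimal transport decide exactly this question. A point stores one table entry, hidden among fresh random signs. Along a line, the distributions produced by the two tables differ by a sum of $q$ independent signs, which typically has size only $\sqrt q$. We allow a point to rewrite, in one step, all the signs on the graph of a monic polynomial of the top degree. If $z_J=1$, such a step repairs a whole line at once, and it is rarely needed. If $z=0$, each step repairs only a few of the $q$ discrepancies, and many more steps are needed. A product of many independent copies, in which each step commits to one direction, turns this into a large gap between distances in a Cayley graph. A vertex of the graph is described by only $\mathrm{polylog}(n)$ bits.

It remains to realize the graph by unit vectors. We replace each vertex by a cloud of points that records the low-degree moments of the steps taken. One step moves the cloud a short Hamming distance. Conversely, a short move has a moment matrix of low rank, and so it decomposes into a few steps. This works for every Cayley graph over $\F_2$ whose generators are recognized by a small circuit, and the number of bits per point grows only polynomially.

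\subsection{Related Work on Encodings and Sketches}

For Chamfer similarity, Jayaram \cite{J26} and Jayaram, Lin, Mirrokni and Woodruff \cite{JLMW} proved dimension lower bounds that come close to the bound of \name{}. Agarwal et al.\ \cite{AABGS} gave an exponential lower bound for preserving Chamfer rankings whose margin is inverse-polynomial in $m$. At a constant margin no such bound is possible for Chamfer, by \cite{muvera}.

For EMD, Khot and Naor \cite{KN} proved that embedding EMD over $\{0,1\}^d$ into $\ell_1$ needs distortion $\Omega(d)$. The result closest to ours is that of Andoni, Indyk and Krauthgamer \cite{AIK}, who showed that an $\alpha$-approximation needs $\Omega(d/\alpha)$ bits of communication. Their sets have size $2^{\Theta(d)}$, so the bound is logarithmic in $m$ and is compatible with encodings of polynomial dimension. Andoni, Krauthgamer and Razenshteyn \cite{AKR} ruled out constant-size, constant-factor sketches in the plane.

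Our proof borrows several ideas. We use the approximate degree of OR \cite{NS}, and we amplify it by averaging independent instances, as Bouland et al.\ \cite{BCHTV} do. Separating distributions by taking products is familiar from Sahai and Vadhan \cite{SV}. Representing a point of a quotient by the uniform measure on a coset is the device of \cite{KN,AIK}. Our decoding of moments is a version over $\F_2$ of the flat extension theorem of Curto and Fialkow \cite{CF}, and is related to the superposition arguments of Khot and Saket \cite{KS}. The final step combines Forster's method \cite{Forster} with a standard estimate for bounded analytic functions, used similarly in \cite{BEK}.

\section{The Hard Point Sets}\label{sec:construction}

Fix $\eps\in(0,1/2)$, and set $\eta=\eps/10$ and $\Lambda=\lceil(2/\eta)\ln(1/\eta)\rceil$. Let $K\ge\Lambda^2$ be an odd integer that exceeds a sufficiently large absolute constant. Let $\cJ$ be the collection of $K$-element subsets of $[2K]$, and let $n=|\cJ|$, so that $2^K\le n\le4^K$. Let $q$ be the least power of two with $\sqrt q\ge16\Lambda K/\eta$, and let $\F=\F_q$. The remaining parameters are
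\begin{equation}\label{eqn:params}
t=\Big\lceil128\,q^{2\Lambda+2}\ln\frac{n^\Lambda}{\eta}\Big\rceil,\quad
\tau=\frac{t}{\eta\,q^{3/2}},\quad
\theta_0=\frac{\eta}{tq^2},\quad
k=\big\lfloor\sqrt{\eta n/2}\big\rfloor,\quad
\delta=e^{-k/q}.
\end{equation}
Since $1/\eta\le\Lambda\le\sqrt K$, we have $q=K^{O(1)}$ and $t=K^{O(\Lambda)}$. Here and in the proofs, implied constants are absolute.

\medskip\noindent\textbf{Directions and Buckets.}
For $J\in\cJ$, let $\one_J\in\F^{2K}$ be its indicator vector. A \emph{short span} is a subspace spanned by $\Lambda$ such vectors, not necessarily distinct. There are at most $n^\Lambda$ short spans. Fix linear maps $H_1,\dots,H_t:\F^{2K}\to\F^{\Lambda+2}$ such that
\begin{itemize}
\item[(H1)] $H_i\one_J\neq0$ for all $i$ and $J$;
\item[(H2)] on each short span, at least $t/2$ of the maps $H_i$ are injective.
\end{itemize}
To get (H1), let the first output of $H_i$ be the sum of its inputs, which equals $K=1$ in $\F$ on every $\one_J$. Choose the other $\Lambda+1$ rows uniformly at random. Each map is then injective on a given short span with probability at least $1-1/q\ge3/4$. By Hoeffding's inequality, (H2) fails with probability at most $n^\Lambda e^{-t/8}<1$.

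A \emph{cell} is a pair $(r,\sigma)\in\F^{2K}\times\F$, and a \emph{table} assigns a sign to every cell. The set of \emph{buckets} is $\cB=\F^{\Lambda+2}\times\F$. In coordinate $i\in[t]$, the cell $(r,\sigma)$ falls in bucket $(H_ir,\sigma)$.

\medskip\noindent\textbf{From Tables to States.}
An \emph{input} $a$ consists of a table $a_{\beta,i}$ for each \emph{block} $\beta\in[n]$ and each coordinate $i\in[t]$. Thus $a\in\{\pm1\}^\Omega$, where $\Omega=[n]\times[t]\times\F^{2K}\times\F$. A \emph{sample} of $a_{\beta,i}$ is a triple $(r,\sigma,y)$, where $(r,\sigma)$ is a cell and $y\in\{\pm1\}^{\cB}$ satisfies
\[
y(H_ir,\sigma)=a_{\beta,i}(r,\sigma).
\]
Every table has $2^{|\cB|-1}$ samples per cell. A \emph{state} of $a$ in block $\beta$ is a tuple $X=(r_i,\sigma_i,y_i)_{i\in[t]}$ whose $i$-th entry is a sample of $a_{\beta,i}$. Identifying sign vectors with vectors over $\F_2$, we define its \emph{position} to be
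\[
g(X)=(r_i,y_i)_{i\in[t]}\ \in\ G:=\big(\F^{2K}\times\F_2^{\cB}\big)^t .
\]
Because $q$ is a power of two, $G$ is a vector space over $\F_2$.

\medskip\noindent\textbf{Steps.}
An \emph{$(i,J)$-certificate} is a set of buckets of the form
\[
\{(u+c\,H_i\one_J,\ p(c)):c\in\F\},
\]
where $u\in\F^{\Lambda+2}$ and $p$ is a monic univariate polynomial of degree $2K$. A \emph{step in direction $J$} is an element $(c_i\one_J,\Delta_i)_{i\in[t]}$ of $G$, where $c_i\in\F$, each $\Delta_i\in\F_2^\cB$ is supported inside some $(i,J)$-certificate, and at most $\tau$ of the $\Delta_i$ are nonzero. Let $\Gamma\subset G$ be the set of steps in all directions.

Given $J$, the scalars $c_i$ and the certificates, membership in $\Gamma$ can be verified by a Boolean circuit of size $\mathrm{poly}(t,|\cB|,K)=K^{O(\Lambda)}$. Introduce a variable for each input bit, witness bit and gate. Write one quadratic equation per gate, and one equation saying that the circuit accepts. This gives a set $Z\subset\F_2^s$ with $s=K^{O(\Lambda)}$, cut out by polynomials of degree at most two, whose projection to the first $s_0=\dim_{\F_2}G$ coordinates is $\Gamma$.

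\medskip\noindent\textbf{Lifting by Moments.}
Let $\cP_e$ be the space of functions $Z\to\F_2$ given by polynomials of degree at most $e$ in $x_1,\dots,x_s$. Set $w=\Lambda+2$, and let $V$ be the dual space of $\cP_{2w\Lambda}$. Then $\dim V\le(s+1)^{2w\Lambda}=K^{O(\Lambda^3)}$. Define a linear map $\Pi:V\to G$ by $\Pi\phi=(\phi(x_1),\dots,\phi(x_{s_0}))$.

For $h=(h_1,\dots,h_{2w})\in(\cP_\Lambda)^{2w}$ and $\alpha\in\F_2^{2w}$, the indicator $1_{h=\alpha}=\prod_j(h_j+\alpha_j+1)$ lies in $\cP_{2w\Lambda}$. The \emph{weight} of $\phi\in V$ is
\[
\|\phi\|=\E_{h}\ \big|\{\alpha\in\F_2^{2w}:\phi(1_{h=\alpha})\ne0\}\big| ,
\]
where $h$ is uniform. Up to scaling, this is the Hamming weight of a linear image of $\phi$.

\medskip\noindent\textbf{From States to Tokens.}
The set $P_a$ has one token for each triple $(\beta,X,\phi)$, where $X$ is a state of $a$ in block $\beta$ and $\phi\in V$. The number of triples, $m_0$, does not depend on $a$, and
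\begin{equation}\label{eqn:size}
m_0=n\,\big(q^{2K+1}2^{|\cB|-1}\big)^t\,|V|,\qquad \log m_0=K^{O(\Lambda^3)},\qquad|\Omega|\le m_0 .
\end{equation}
Write $\beta$ in binary, and place the triple at the element $(\beta,\,g(X)+\Pi\phi,\,\phi)$ of the group $G'=\F_2^{\lceil\log n\rceil}\times G\times V$. Note that $|G'|\le2m_0$. Define a function on $G'$ by
\[
\mathcal K(\beta,g,\phi)=\begin{cases}e^{-\eta\|\phi\|}&\text{if }\beta=0\text{ and }g=0,\\0&\text{otherwise.}\end{cases}
\]
This is the expected value of a random $\pm1$ character of $G'$. On the first two factors, take a uniformly random character. On $V$, take $(-1)^{\xi(\phi)}$, where $\xi$ is a sum that includes each functional $\phi\mapsto\phi(1_{h=\alpha})$ independently with probability $\frac12\big(1-\exp(-\eta/|\cP_\Lambda|^{2w})\big)$. By Hoeffding's inequality and a union bound, we can fix $d_1=\lceil8\eta^{-2}\log m_0\rceil$ characters whose average is within $\eta$ of $\mathcal K$ on all of $G'$.

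The token of a triple lists the values of these characters at its place. To make the tokens of $P_a$ distinct, we append a serial number of $\lceil\log m_0\rceil\le\eta d_1$ signs. Finally, we scale to unit length. Each $P_a$ is then a set of $m_0$ vectors in $\{\pm1/\sqrt d\}^d$, with $d=O(\eps^{-2}\log m_0)$. Tokens $x,x'$ placed at $\gamma,\gamma'\in G'$ satisfy
\begin{equation}\label{eqn:kernel}
\big|\langle x,x'\rangle-\mathcal K(\gamma+\gamma')\big|\le3\eta .
\end{equation}

\medskip\noindent\textbf{The Two Distributions.}
For $r\in\F^{2K}$, let $r_J$ be the product of the coordinates of $r$ indexed by $J$. Given $z\in\{0,1\}^\cJ$, define the random polynomial
\[
f_z(r)=\sum_{J}z_J\,r_J^2+\sum_{J\ne J'}A_{JJ'}\,r_Jr_{J'}+\sum_JB_J\,r_J ,
\]
where the coefficients $A_{JJ'}$ and $B_J$ are independent and uniform in $\F$. On a line $r+c\one_J$, the monomial $r_{J'}$ has degree at most $|J\cap J'|$ in $c$, and $r_J$ is monic of degree $K$. Hence
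\begin{equation}\label{eqn:top}
f_z(r+c\one_J)=z_J\,c^{2K}+(\text{terms of lower degree in }c).
\end{equation}

Lemma \ref{lem:or} provides distributions $\mu_\cY,\mu_\cN$ on $\{0,1\}^\cJ$ that agree on every set of at most $k$ coordinates, with $\mu_\cY(0)=0$ and $\mu_\cN(0)\ge1-\eta$. We use $\mu_\cY$ to define a distribution $\cY$ on subsets $U\subset\Omega$. Independently for each block $\beta$, draw $z\sim\mu_\cY$, and then draw independent copies $f_{\beta,1},\dots,f_{\beta,t}$ of $f_z$. Let $U$ consist of all tuples $(\beta,i,r,f_{\beta,i}(r))$. Define $\cN$ in the same way from $\mu_\cN$.

Any distribution $\cU$ on subsets of $\Omega$, together with a noise rate $\theta\in[0,1]$, gives a distribution $\cU_\theta$ on pairs of inputs $(a,b)$. Draw $U\sim\cU$, and independently mark each element of $\Omega$ as \emph{noisy} with probability $\theta$. Draw $a$ uniformly. Obtain $b$ from $a$ by redrawing, uniformly and independently, every sign that is in $U$ or is noisy.

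\subsection{Guarantees for the Construction}\label{sec:theory}

We now state the main theorem and the five lemmas behind it. The proofs are in (§\ref{app:proofs}).

\begin{theorem}[Dimension Lower Bound]\label{thm:main}
There are absolute constants $c_0,C_0>0$ such that the following holds. Let $\eps\in(0,1/2)$, let $m$ satisfy $\log\log m\ge C_0\,\eps^{-5}$, and put
\[
L=L(m,\eps)=2^{(\log m)^{c_0\eps^4}} .
\]
There is a family $\cF$ of at most $2^m$ subsets of $\{\pm1/\sqrt d\}^d$, where $d=O(\eps^{-2}\log m)$, all of the same size at most $m$, such that every encoding that $\eps$-ranks $\cF$ has dimension $D\ge e^{L}$.
\end{theorem}

Throughout this range, $\log L\ge2^{\Omega((\log\log m)^{1/5})}$, so $L$ grows faster than every power of $\log m$.

The first two lemmas show that $\cY$ and $\cN$ are very different as transport problems in the Cayley graph of $\Gamma$.

\begin{lemma}[Close Instances]\label{lem:close}
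Let $\theta\le\theta_0$ and $(a,b)\sim\cY_\theta$. With probability at least $1-\delta$, there is a block-preserving bijection $X\mapsto X'$ from the states of $a$ to the states of $b$ such that $g(X)+g(X')\in\Gamma$ for all but a $3\eta$ fraction of the states $X$.
\end{lemma}

\begin{lemma}[Far Instances]\label{lem:far}
Let $\theta\le\theta_0$ and $(a,b)\sim\cN_\theta$. With probability at least $1-\delta$, one can discard at most a $3\eta$ fraction of the states of each of $a$ and $b$ so that the following holds. If $X$ and $X'$ are remaining states of $a$ and $b$ in the same block, then $g(X)+g(X')$ is not a sum of $\Lambda$ or fewer steps.
\end{lemma}

The third lemma transfers this gap to the tokens.

\begin{lemma}[Moment Lifting]\label{lem:lift}
Every step equals $\Pi\phi$ for some $\phi\in V$ with $\|\phi\|=1$. Conversely, if $\|\phi\|<\Lambda/2$, then $\Pi\phi$ is a sum of fewer than $\Lambda$ steps.
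\end{lemma}

The last two lemmas show that no matrix of low rank separates the two distributions. For $I\subset\Omega$, write $\lambda_\cU(I)=\Pr_{U\sim\cU}[U\cap I=\emptyset]$.

\begin{lemma}[Indistinguishability]\label{lem:fourier}
For every $I\subset\Omega$, we have $|\lambda_\cY(I)-\lambda_\cN(I)|\le\delta$.
\end{lemma}

\begin{lemma}[Rank Bound]\label{lem:rank}
Let $M$ be a real matrix whose rows and columns are indexed by inputs. Suppose that for every $\theta\in[0,\theta_0]$,
\[
\Pr_{\cY_\theta}[M(a,b)>0]\ge1-\delta\qquad\text{and}\qquad\Pr_{\cN_\theta}[M(a,b)<0]\ge1-\delta .
\]
Then $\operatorname{rank}M\ge(4\delta)^{-\theta_0/4}$.
\end{lemma}

\section{Consequences}\label{sec:consequences}

In this section, $\eps$, $m$, $L$ and $\cF$ are as in Theorem \ref{thm:main}.

\medskip\noindent\textbf{Randomized Encodings.}
The FDEs of \name{} are randomized, and their dimension depends polylogarithmically on the inverse failure probability. Randomization of this kind does not help for EMD.

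\begin{corollary}\label{cor:random}
Suppose that for every $\zeta\in(0,1/2)$ there is a random encoding of $\cF$, of dimension $D_0\log^{O(1)}(1/\zeta)$, that estimates each fixed $\EMS(Q,P)$ with error below $1/2-\eps$ with probability $1-\zeta$. Then $D_0\ge e^{\Omega(L)}$.
\end{corollary}
\begin{proof}
Take $\zeta=2^{-2m-1}$. By a union bound, some outcome is correct on all pairs. It $\eps$-ranks $\cF$ in dimension $D_0\,m^{O(1)}$.
\end{proof}

\noindent\textbf{Multiplicative Approximation, Sketching and Streaming.}
An encoding is \emph{$\alpha$-approximate} if it scores $P$ above $P'$ whenever $\EMD(Q,P')>\alpha\,\EMD(Q,P)$. A protocol or algorithm is $\alpha$-approximate if, with probability $2/3$, it outputs a value between $\EMD(Q,P)$ and $\alpha\,\EMD(Q,P)$.

\begin{corollary}\label{cor:mult}
Let $\alpha\ge1$. Take $\eps=1/(\alpha+2)$ for the Hamming metric, or $\eps=1/(9\alpha^2)$ for the Euclidean metric. Then, on the family $\cF$:
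\begin{enumerate}
\item every $\alpha$-approximate encoding has dimension at least $e^L$;
\item every $\alpha$-approximate public-coin protocol, in which one party holds $Q$ and the other holds $P$, communicates $\Omega(L)$ bits;
\item every $\alpha$-approximate streaming algorithm with $R$ passes and $S$ bits of memory has $RS=\Omega(L)$, even on insertion-only streams.
\end{enumerate}
\end{corollary}
\begin{proof}
The Hamming EMD equals $\frac d2(1-\EMS)$. It is at most $\eps d/2$ on close pairs and at least $(1-\eps)d/2$ on far pairs. For unit vectors, $\|x-x'\|_2=\sqrt{2-2\langle x,x'\rangle}\ge1-\langle x,x'\rangle$. So the Euclidean EMD is at most $\sqrt{2\eps}$ on close pairs, by concavity, and at least $1-\eps$ on far pairs. In both metrics the ratio exceeds $\alpha$, which proves the first claim.

An $\alpha$-approximate protocol with $B$ bits therefore distinguishes close pairs from far pairs. As $|\cF|\le2^m$, Newman's theorem \cite{Newman} gives a private-coin protocol with $B'=B+O(\log m)$ bits and error at most $0.4$. The probability of a fixed transcript is a function of $Q$ times a function of $P$. The acceptance probability is thus an inner product in dimension $2^{O(B')}$, and it $\eps$-ranks $\cF$. Hence $B=\Omega(L)$. Finally, two parties can simulate the streaming algorithm with $O(RS)$ bits.
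\end{proof}

For constant $\alpha$ we have $d=O(\log m)$, so the communication bound is $2^{d^{\Omega(1)}}$. Polylogarithmic communication and quasi-polynomial dimension both require $\alpha=\Omega((\log\log m)^{1/5})$ in the Hamming metric, and $\alpha=\Omega((\log\log m)^{1/10})$ in the Euclidean metric.

\medskip\noindent\textbf{Multi-Vector Encodings.}
One might hope to replace each set by a new and larger set of tokens, and to score the new sets by Chamfer similarity. The upper bound of \name{} shows that this also fails.

\begin{corollary}\label{cor:mv}
Let $\Phi,\Psi$ map each member of $\cF$ to a nonempty set of at most $m'$ unit vectors, in any dimension, and let $\gamma\in(0,1]$. Suppose that
\[
\nCH(\Phi(Q),\Psi(P))\ge\nCH(\Phi(Q),\Psi(P'))+\gamma
\]
whenever $(Q,P)$ is $\eps$-close and $(Q,P')$ is $\eps$-far. Then $\gamma^{-2}\log(2m'/\gamma)=\Omega(L)$.
\end{corollary}
\begin{proof}
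The new tokens span a space of dimension $d'\le2m'2^m$. By \cite[Appendix A]{muvera}, there is a random encoding with error $\gamma/3$ for $\nCH$, failure probability $\zeta$ per pair, and dimension $(2m'/\gamma)^{O(1/\gamma^2)}\log(1/\zeta)\log(d'/\zeta)$. With $\zeta=2^{-2m-1}$, some outcome is correct on all pairs. Composed with $\Phi$ and $\Psi$, it $\eps$-ranks $\cF$.
\end{proof}

\noindent\textbf{Bounded Reuse of Tokens.}
Define $\EMS_\kappa$ by maximizing over maps $\pi:Q\to P$ that use each token of $P$ at most $\kappa$ times. This interpolates between $\EMS$ at $\kappa=1$ and $\nCH$ at $\kappa=|Q|$. The next statement is proved together with Theorem \ref{thm:main}.

\begin{corollary}\label{cor:cap}
Let $\kappa\ge1$ be an integer with $(\kappa+1)\eps<1$. If an encoding of $\cF$ scores $P$ above $P'$ whenever $\EMS_\kappa(Q,P)\ge1-\eps$ and $\EMS_\kappa(Q,P')\le\kappa\eps$, then its dimension is at least $e^L$.
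\end{corollary}

\section{Conclusion}

The reduction of multi-vector search to single-vector search depends on tokens being freely reusable. Under any constant cap on reuse, the dimension needed for constant accuracy jumps from polynomial to at least $\exp(2^{\log^{\Omega(1)}m})$. The same construction rules out constant-factor sketches of polylogarithmic size for high-dimensional EMD. Lemma \ref{lem:lift} uses nothing about the steps except their small circuit, so it may be useful for other transport problems.

\medskip\noindent\textbf{Limitations:}
We do not prove a bound of the form $\exp(m^{\Omega(1)})$, and we have not optimized the powers of $\eps$. A gap also remains between our factor $(\log\log m)^{\Omega(1)}$ and the factor $\tilde O(\log m)$ achievable in polylogarithmic space. The dimension bounds do not cover random encodings with a fixed constant failure probability per pair, although the communication bounds allow such failures. Finally, the results are asymptotic and worst-case. They do not address the token sets produced by trained models, or the query time of general search indexes.

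\appendix

\section{Proofs for Section \ref{sec:theory}}\label{app:proofs}

We first construct the distributions $\mu_\cY$ and $\mu_\cN$. The following is the dual form of the Nisan--Szegedy bound for OR \cite{NS}. We include a proof to track the dependence on $\eta$.

\begin{lemma}\label{lem:or}
There are distributions $\mu_\cY,\mu_\cN$ on $\{0,1\}^n$ that have the same marginal on every set of at most $k$ coordinates, with $\mu_\cY(0)=0$ and $\mu_\cN(0)\ge1-\eta$.
\end{lemma}
\begin{proof}
Consider the vectors of moments of degree at most $k$ of the two kinds of distribution. They form two compact convex sets, and we must show that these sets meet. If they do not, a separating hyperplane gives a real polynomial $p$ of degree at most $k$ with
\[
\max_{z\ne0}p(z)<(1-\eta)\,p(0)+\eta\min_zp(z).
\]
In particular $p(0)$ is the strict maximum of $p$. Normalize so that $p(0)=1$ and $\min p=0$. Then $0\le p(z)<1-\eta$ for all $z\neq0$.

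Averaging over inputs of equal Hamming weight gives a univariate polynomial $\bar p$ of degree at most $k$. It takes values in $[0,1]$ at $0,1,\dots,n$, and $\bar p(0)-\bar p(1)>\eta$. Let $\nu=\max_{[0,n]}|\bar p'|$, so that $\nu>\eta$. On $[0,n]$ the values of $\bar p$ lie in $[-\nu/2,1+\nu/2]$. Markov's inequality for derivatives of polynomials gives $\nu\le k^2(1+\nu)/n$. Hence $k^2>\eta n/2$, contrary to the choice of $k$.
\end{proof}

We next prove the two transport lemmas. In both we use that $2e^{-2\eta^2n}\le\delta$. This holds because $k/q\le\sqrt n$, while $n\ge2^K$, $\eta^2\ge1/K$, and $K$ is large.

\begin{proof}[Proof of Lemma \ref{lem:close}]
Fix a block and omit it from the notation. Its vector $z$ is nonzero, so choose $J$ with $z_J=1$. Fix a coordinate $i$ and a line $\ell=\{r_0+c\one_J:c\in\F\}$. We will match the samples of $a_i$ that have $r\in\ell$ to the samples of $b_i$ that have $r\in\ell$. These two sets have the same size. Call $\ell$ \emph{clean} if none of the $q^2$ cells over it is noisy in coordinate $i$. If $\ell$ is not clean, use an arbitrary bijection.

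Suppose that $\ell$ is clean. By (H1) and \eqref{eqn:top}, the set $T=\{(H_ir,f_i(r)):r\in\ell\}$ consists of $q$ distinct buckets and is an $(i,J)$-certificate. The number of samples of $a_i$ over $\ell$ with a given $y$ is
\[
N_a(y)=\frac12\sum_{r\in\ell,\ \sigma\in\F}\big(1+a_i(r,\sigma)\,y(H_ir,\sigma)\big),
\]
and we define $N_b(y)$ likewise. Over $\ell$, the two tables can differ only on the graph of $f_i$. Therefore
\begin{equation}\label{eqn:diff}
N_a(y)-N_b(y)=\sum_{r\in\ell}e_i(r)\,y(H_ir,f_i(r)),\qquad
e_i(r):=\frac{a_i(r,f_i(r))-b_i(r,f_i(r))}{2}\in\{0,\pm1\}.
\end{equation}
For each $y$, match $\min\{N_a(y),N_b(y)\}$ pairs of samples that have this $y$. If we fix $y$ outside $T$ and sum \eqref{eqn:diff} over its values on $T$, we get zero. So the leftover samples can be matched in pairs whose sign vectors differ only inside $T$. For uniform $y$, the sum in \eqref{eqn:diff} has mean zero and second moment at most $q$, while $\E_yN_a(y)=q^2/2$. The fraction of leftover samples is thus
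\[
\frac{\frac12\,\E_y|N_a(y)-N_b(y)|}{q^2/2}\le q^{-3/2}.
\]

Combining these bijections over all lines, and taking the product over all coordinates, gives a bijection $X\mapsto X'$ on the states of the block. Consider a uniformly random state $X$, and take probabilities over both $X$ and the instance. Some $r_i$ lies on a line that is not clean with probability at most $tq^2\theta_0=\eta$. The expected number of coordinates in which the line is clean and $y_i\ne y_i'$ is at most $tq^{-3/2}=\eta\tau$, so this number exceeds $\tau$ with probability at most $\eta$. If neither event occurs, then $g(X)+g(X')$ is a step in direction $J$.

The fraction of states in the block with $g(X)+g(X')\notin\Gamma$ therefore has expectation at most $2\eta$. The $n$ blocks are independent and have equal size. By Hoeffding's inequality, the overall fraction exceeds $3\eta$ with probability at most $e^{-2\eta^2n}\le\delta$.
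\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:far}]
Fix a block, and condition on $z=0$ in that block. Let $e_i(r)$ be defined as in \eqref{eqn:diff} for all $r\in\F^{2K}$. For a short span $W$, let $S_W$ be the set of coordinates $i$ for which $H_i$ is injective on $W$. Define the test functions
\[
\Psi_{W,i}(r,y)=\sum_{r'\in r+W}e_i(r')\,y(H_ir',f_i(r')),\qquad
\Psi_W(X)=\sum_{i\in S_W}\Psi_{W,i}(r_i,y_i).
\]
We show that $\Psi_W$ separates most states of $a$ from most states of $b$, and that steps with directions in $W$ change it slowly.

\emph{Separation.} Let $i\in S_W$, and let $(r,\sigma,y)$ be a uniformly random sample of $a_i$. Every entry of $y$ other than $y(H_ir,\sigma)$ is a uniform sign. Since $H_i$ is injective on $r+W$, this special entry appears in $\Psi_{W,i}$ only when $\sigma=f_i(r)$, and then only in the term $r'=r$. On the graph of $f_i$ the signs of $a_i$ and $b_i$ are independent, whatever the noise. Averaging over the sample and the instance gives
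\[
\E\,\Psi_{W,i}=\frac1q\,\E\big[e_i(r)\,a_i(r,f_i(r))\big]=\frac1q\Pr\big[a_i(r,f_i(r))\ne b_i(r,f_i(r))\big]=\frac1{2q}.
\]
For a random sample of $b_i$, the same computation gives $-1/(2q)$.

For a random instance and a random state $X$ of $a$, the terms of $\Psi_W(X)$ are independent and bounded by $q^\Lambda$ in absolute value. By (H2), their sum has mean at least $t/(4q)$. Hoeffding's inequality and \eqref{eqn:params} give
\[
\Pr\Big[\Psi_W(X)\le\frac t{8q}\Big]\le\exp\Big(-\frac{t}{128\,q^{2\Lambda+2}}\Big)\le\frac{\eta}{n^\Lambda}.
\]
Discard a state $X$ of $a$ if $\Psi_W(X)\le t/(8q)$ for some short span $W$. Symmetrically, discard a state $X'$ of $b$ if $\Psi_W(X')\ge-t/(8q)$ for some $W$. On each side, the expected fraction discarded is at most $\eta$. All remaining pairs satisfy
\begin{equation}\label{eqn:gap}
\Psi_W(X)-\Psi_W(X')>\frac{t}{4q}\qquad\text{for every short span }W .
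\end{equation}

\emph{Slow change.} Suppose that $g(X)+g(X')$ is a sum of at most $\Lambda$ steps, and let $W$ be a short span containing their directions. Then $r_i+W=r_i'+W$ for every $i$. So for $i\in S_W$, the function $\Psi_{W,i}$ reads the same distinct buckets, with the same coefficients, at $X$ and at $X'$. These buckets form the set
\[
T_i=\{(H_ir,f_i(r)):r\in r_i+W\}.
\]

Consider an $(i,J)$-certificate $\{(u+cH_i\one_J,p(c)):c\in\F\}$ with $\one_J\in W$. If it meets $T_i$, then $u=H_ir_0$ for some $r_0\in r_i+W$. By injectivity, its common points with $T_i$ correspond to the solutions $c$ of
\[
p(c)=f_i(r_0+c\one_J).
\]
The left side is monic of degree $2K$. Since $z=0$, the right side has smaller degree by \eqref{eqn:top}. So there are at most $2K$ common points.

Each step has at most $\tau$ nonzero $\Delta_i$, and each flipped sign changes $\Psi_W$ by at most $2$. It follows that
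\[
|\Psi_W(X)-\Psi_W(X')|\le\Lambda\cdot\tau\cdot2K\cdot2=\frac{4\Lambda Kt}{\eta\,q^{3/2}}\le\frac t{4q},
\]
by the choice of $q$. In view of \eqref{eqn:gap}, one of $X$ and $X'$ was discarded.

Finally, in each block with $z\neq0$ we discard every state. Since $\mu_\cN(0)\ge1-\eta$, the expected fraction discarded from a block is at most $2\eta$ on each side. By Hoeffding's inequality over the blocks, both overall fractions are at most $3\eta$, except with probability $2e^{-2\eta^2n}\le\delta$.
\end{proof}

We now turn to the lifting. The proof uses only the fact that $Z$ is defined by quadratic equations.

\begin{proof}[Proof of Lemma \ref{lem:lift}]
Given a step, choose a point $x\in Z$ that projects to it, and let $\phi$ be evaluation at $x$. Then $\Pi\phi$ is the step. For each $h$, the only $\alpha$ with $\phi(1_{h=\alpha})\ne0$ is $h(x)$, so $\|\phi\|=1$.

Now suppose that $\|\phi\|<\Lambda/2$. For $0\le e\le\Lambda$, let $\rho_e$ be the rank of the symmetric bilinear form $(u,v)\mapsto\phi(uv)$ on $\cP_e$.

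\emph{The rank $\rho_\Lambda$ is less than $\Lambda$.} For $h\in(\cP_\Lambda)^{2w}$, let $C_h$ be the $w\times w$ matrix with entries
\[
\phi(h_ih_{w+j})=\sum_{\alpha}\alpha_i\,\alpha_{w+j}\,\phi(1_{h=\alpha}).
\]
Each $\alpha$ with $\phi(1_{h=\alpha})\neq0$ contributes a matrix of rank at most one. Hence $\E_h\operatorname{rank}C_h\le\|\phi\|$.

Suppose that $\rho_\Lambda\ge\Lambda$. A union bound over nonzero linear functionals shows that $w=\Lambda+2$ uniform vectors span $\F_2^\Lambda$ with probability at least $3/4$. So with probability at least $3/4$, some $\Lambda$ of $h_1,\dots,h_w$ are linearly independent modulo the radical of the form. Given this, the columns of $C_h$, restricted to the corresponding rows, are independent uniform vectors in $\F_2^\Lambda$. They span with probability at least $3/4$. Thus $\|\phi\|\ge\frac9{16}\Lambda$, a contradiction.

\emph{Decomposition into points of $Z$.} Since $0\le\rho_0\le\dots\le\rho_\Lambda<\Lambda$, there is an $e<\Lambda$ with $\rho_e=\rho_{e+1}$. Call this value $\rho$. Let $\cA$ be the quotient of $\cP_{e+1}$ by the radical of the form on $\cP_{e+1}$. It has dimension $\rho$, and it carries the nondegenerate form $\langle[u],[v]\rangle=\phi(uv)$. The image of $\cP_e$ in $\cA$ has dimension at least $\rho_e$, so it is all of $\cA$.

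For $i\in[s]$, define an operator $M_i$ on $\cA$ by $M_i[u]=[x_iu]$ for $u\in\cP_e$. For $u,v\in\cP_e$ we have
\[
\langle[x_iu],[v]\rangle=\phi(x_iuv)=\langle[u],[x_iv]\rangle .
\]
If $[u]=0$, this vanishes for all $v$, so $[x_iu]=0$. Thus $M_i$ is well defined, and the same identity shows that it is self-adjoint. Consequently
\[
\langle M_iM_j[u],[v]\rangle=\langle[x_ju],[x_iv]\rangle=\phi(x_ix_juv).
\]
It follows that the $M_i$ commute. It also follows that $\langle p(M_1,\dots,M_s)[u],[v]\rangle=\phi(puv)$ for every polynomial $p$ of degree at most two. In particular, $p(M_1,\dots,M_s)=0$ whenever such a $p$ vanishes on $Z$.

Taking $p=x_i^2-x_i$ shows that the $M_i$ are commuting projections. So $\cA$ has a basis $v_1,\dots,v_\rho$ of common eigenvectors, say $M_iv_l=x^{(l)}_iv_l$ with $x^{(l)}\in\F_2^s$. Taking $p$ to be each defining equation of $Z$ shows that $x^{(l)}\in Z$. Write $[1]=\sum_lc_lv_l$. Then for every $i$,
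\[
\phi(x_i)=\langle M_i[1],[1]\rangle=\sum_{l=1}^{\rho}c_l\,\langle v_l,[1]\rangle\,x^{(l)}_i .
\]
The coefficients $c_l\langle v_l,[1]\rangle\in\F_2$ do not depend on $i$. Projecting to the first $s_0$ coordinates expresses $\Pi\phi$ as a sum of at most $\rho<\Lambda$ steps.
\end{proof}

The next proof explains the random terms in $f_z$. The terms $A_{JJ'}$ hide most bits of $z$ from any test set of low rank. The terms $B_J$ make the graph of $f_z$ likely to meet any test set of high rank.

\begin{proof}[Proof of Lemma \ref{lem:fourier}]
First consider a single table. For a set $S$ of cells, let $\lambda_z(S)$ be the probability that the graph of $f_z$ avoids $S$. Let $R$ be the set of points $r$ that appear in $S$. Write $v(r)=(r_J)_{J\in\cJ}\in\F^\cJ$, let $E$ be the span of $\{v(r):r\in R\}$, and let $\rho(S)=\dim E$. We claim that
\begin{itemize}
\item[(A)] $\lambda_z(S)\le(1-1/q)^{\rho(S)}$ for all $z$;
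\item[(B)] $\lambda_z(S)$ depends on at most $\rho(S)$ coordinates of $z$.
\end{itemize}

For (A), choose $\rho(S)$ points of $R$ whose vectors $v(r)$ are linearly independent. The term $\sum_JB_Jr_J$ makes the values of $f_z$ at these points independent and uniform. Each of them has at least one forbidden value.

For (B), note that $E$ contains at most $\rho(S)$ standard basis vectors of $\F^\cJ$. Suppose that the $J$-th one is not in $E$. Then some linear functional vanishes on $E$ and has a nonzero $J$-th coefficient. So there are scalars $c_{J'}$ with $r_J=\sum_{J'\ne J}c_{J'}r_{J'}$ for all $r\in R$. Multiplying by $r_J$ gives
\[
r_J^2=\sum_{J'\ne J}c_{J'}\,r_Jr_{J'}\qquad\text{for all }r\in R .
\]
On $R$, a change in $z_J$ is therefore the same as a fixed shift of the uniform coefficients $A_{JJ'}$. The distribution of $f_z$ restricted to $R$ does not depend on $z_J$, which proves (B).

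Now split $I$ into its parts $I_{\beta,i}$, one for each table. By independence,
\[
\lambda_\cY(I)=\prod_{\beta\in[n]}\ \E_{z\sim\mu_\cY}\prod_{i\in[t]}\lambda_z(I_{\beta,i}),
\]
and similarly for $\cN$. If $\sum_i\rho(I_{\beta,i})\le k$ for every block, then by (B) each product over $i$ depends on at most $k$ coordinates of $z$. In this case $\lambda_\cY(I)=\lambda_\cN(I)$ by Lemma \ref{lem:or}. Otherwise, (A) shows that both numbers lie between $0$ and $(1-1/q)^k\le\delta$.
\end{proof}

For the rank bound we need two classical facts.

\begin{fact}[\cite{Forster}]\label{fact:forster}
Let $N\ge D$, and let $u_1,\dots,u_N\in\R^D$ be such that any $D$ of them are linearly independent. There is an invertible matrix $A$ such that the unit vectors $\tilde u_j=Au_j/\|Au_j\|_2$ satisfy $\frac1N\sum_j\tilde u_j\tilde u_j^\top=\frac1DI$.
\end{fact}

\begin{fact}[Two-constants theorem for the half-disk; see \cite{Ransford}]\label{fact:two}
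Let $F$ be analytic near the closed unit disk. Suppose that $|F|\le1$ on the disk and $|F|\le\gamma\le1$ on $[-1,1]$. Then $|F(\mathrm{i}y)|\le\gamma^{\,1-\frac4\pi\arctan y}$ for $0<y<1$.
\end{fact}

The exponent is the value at $\mathrm iy$ of the harmonic function $1-\frac2\pi\arg\frac{1+\xi}{1-\xi}$, which equals $1$ on $(-1,1)$ and $0$ on the upper semicircle.

\begin{proof}[Proof of Lemma \ref{lem:rank}]
We may assume that $4\delta\le1$. Let $D=\operatorname{rank}M$, and write $M(a,b)=\langle u_a,v_b\rangle$ with $u_a,v_b\in\R^D$. A small perturbation preserves the signs of all nonzero entries. So we may assume that any $D$ of the $u_a$ are linearly independent, and that every $v_b$ is nonzero. Apply the matrix $A$ of Fact \ref{fact:forster} to the $u_a$, apply $(A^{-1})^\top$ to the $v_b$, and scale all vectors to unit length. This preserves signs. We may therefore assume that $|M|\le1$, and that
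\begin{equation}\label{eqn:iso}
\E\,M(a,b)^2=1/D\qquad\text{for independent uniform }a,b .
\end{equation}

Let $\varphi,\psi$ be any functions from inputs to unit vectors in a Euclidean space. Expand them in the characters $\chi_I(a)=\prod_{\omega\in I}a_\omega$. Given the set of redrawn signs, $\E\,\chi_I(a)\chi_{I'}(b)$ equals $1$ if $I=I'$ and $I$ avoids that set, and equals $0$ otherwise. Hence, for $\cU\in\{\cY,\cN\}$,
\begin{equation}\label{eqn:expand}
\E_{\cU_\theta}\langle\varphi(a),\psi(b)\rangle=\sum_{I\subset\Omega}c_I\,\lambda_\cU(I)\,(1-\theta)^{|I|},\qquad c_I=\langle\hat\varphi(I),\hat\psi(I)\rangle .
\end{equation}
By Cauchy--Schwarz and Parseval, $\sum_I|c_I|\le1$.

Apply \eqref{eqn:expand} with $\varphi(a)=u_a$ and $\psi(b)=v_b$, and let $\theta\le\theta_0$. Lemma \ref{lem:fourier} and the hypothesis on $\cN_\theta$ give
\[
\E_{\cY_\theta}M\le\E_{\cN_\theta}M+\delta\le2\delta .
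\]
Under $\cY_\theta$, the negative part of $M$ has expectation at most $\delta$. Therefore
\begin{equation}\label{eqn:small}
\E_{\cY_\theta}M^2\le\E_{\cY_\theta}|M|\le4\delta\qquad\text{for all }\theta\in[0,\theta_0].
\end{equation}

Next apply \eqref{eqn:expand} with $\varphi(a)=u_a\otimes u_a$ and $\psi(b)=v_b\otimes v_b$. It shows that $\E_{\cY_\theta}M^2=p(1-\theta)$ for a polynomial $p$ whose coefficients have absolute values summing to at most one. So $|p|\le1$ on the complex unit disk. At $\theta=1$ the inputs are independent, and \eqref{eqn:iso} gives $p(0)=1/D$. By \eqref{eqn:small}, $0\le p\le4\delta$ on $[x_0,1]$, where $x_0=1-\theta_0$.

Define
\[
F(\xi)=p\Big(\frac{\xi^2+x_0}{1+x_0\xi^2}\Big).
\]
The inner map sends the unit disk into itself, sends $[-1,1]$ into $[x_0,1]$, and sends $\mathrm i\sqrt{x_0}$ to $0$. Put $y=\sqrt{x_0}\le1-\theta_0/2$. The derivative of $\arctan$ is at least $1/2$ on $[0,1]$, so $1-\frac4\pi\arctan y\ge\frac2\pi(1-y)\ge\theta_0/4$. Fact \ref{fact:two} now gives $1/D=F(\mathrm iy)\le(4\delta)^{\theta_0/4}$.
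\end{proof}

With the lemmas in hand, we restate and prove the main theorem.

\medskip\noindent\textbf{Theorem \ref{thm:main}} (Dimension Lower Bound). {\it
There are absolute constants $c_0,C_0>0$ such that the following holds. Let $\eps\in(0,1/2)$, let $\log\log m\ge C_0\,\eps^{-5}$, and put $L=2^{(\log m)^{c_0\eps^4}}$. There is a family $\cF$ of at most $2^m$ subsets of $\{\pm1/\sqrt d\}^d$, where $d=O(\eps^{-2}\log m)$, all of the same size at most $m$, such that every encoding that $\eps$-ranks $\cF$ has dimension $D\ge e^L$.}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:cap}]
Let $\cF=\{P_a:a\in\{\pm1\}^\Omega\}$, for a value of $K$ chosen at the end. We argue for $\EMS_\kappa$. The theorem is the case $\kappa=1$.

\emph{Close pairs.} Suppose that $(a,b)$ satisfies the conclusion of Lemma \ref{lem:close}. For each matched pair $X,X'$ with $g(X)+g(X')\in\Gamma$, Lemma \ref{lem:lift} gives $\psi\in V$ with $\Pi\psi=g(X)+g(X')$ and $\|\psi\|=1$. For the other matched pairs, take $\psi=0$. The map
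\[
(\beta,X,\phi)\mapsto(\beta,X',\phi+\psi)
\]
is a bijection from $P_a$ to $P_b$. For all but a $3\eta$ fraction of the tokens, the two places in $G'$ differ by $(0,0,\psi)$ with $\|\psi\|=1$. By \eqref{eqn:kernel}, such a pair has inner product at least $e^{-\eta}-3\eta\ge1-4\eta$. Thus
\[
\EMS_\kappa(P_a,P_b)\ge(1-3\eta)(1-4\eta)-3\eta\ge1-\eps .
\]

\emph{Far pairs.} Suppose that $(a,b)$ satisfies the conclusion of Lemma \ref{lem:far}. Take tokens $(\beta,X,\phi)$ of $P_a$ and $(\beta',X',\phi')$ of $P_b$ whose states were not discarded. The function $\mathcal K$ vanishes at the sum of their places unless $\beta=\beta'$ and $g(X)+g(X')=\Pi(\phi+\phi')$. In that case, Lemmas \ref{lem:far} and \ref{lem:lift} force $\|\phi+\phi'\|\ge\Lambda/2$, so its value is at most $e^{-\eta\Lambda/2}\le\eta$. By \eqref{eqn:kernel}, the inner product is at most $4\eta$ in either case. Under a map that uses each token at most $\kappa$ times, at most a $3\eta+3\kappa\eta$ fraction of the pairs involve a discarded state. Thus
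\[
\EMS_\kappa(P_a,P_b)\le4\eta+3\eta+3\kappa\eta\le\kappa\eps .
\]

\emph{From rankings to rank.} Consider an encoding of dimension $D$ with the required ranking property. For each $a$, choose a threshold $\vartheta_a$ that lies strictly below the scores of all $P_b$ with $\EMS_\kappa(P_a,P_b)\ge1-\eps$, and strictly above the scores of all $P_b$ with $\EMS_\kappa(P_a,P_b)\le\kappa\eps$. The matrix
\[
M(a,b)=\langle\fdeq(P_a),\fded(P_b)\rangle-\vartheta_a
\]
has rank at most $D+1$. By the two paragraphs above, it satisfies the hypotheses of Lemma \ref{lem:rank}. Using \eqref{eqn:params} and $n\ge2^K$, we obtain
\[
\ln(D+1)\ge\frac{\theta_0}{4}\Big(\frac kq-\ln4\Big)\ge\frac{2^{K/2}}{K^{O(\Lambda)}} .
\]
Since $\Lambda\le\sqrt K$ and $K$ is large, this gives $\ln D\ge2^{K/4}$.

\emph{Choice of $K$.} We have $\Lambda^3=O(\eps^{-4})$. So by \eqref{eqn:size}, there is an absolute constant $C_1$ with $\log m_0\le K^{C_1/\eps^4}$. Put $K_*=(\log m)^{\eps^4/C_1}$, and let $K$ be the largest odd integer that is at most $K_*$. The assumption on $m$ gives $K_*\ge2^{C_0/(C_1\eps)}$. If $C_0$ is large enough, it follows that $K\ge\Lambda^2$, that $K$ exceeds any required absolute constant, and that $K/4\ge\sqrt{K_*}$.

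With this choice $m_0\le m$. Hence $|\cF|\le2^{|\Omega|}\le2^m$ and $d=O(\eps^{-2}\log m)$. Finally, $\ln D\ge2^{\sqrt{K_*}}=L$ for $c_0=1/(2C_1)$.
\end{proof}

\end{document}
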